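\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,dsfont,enumitem}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{Theorem}{Theorem}
\newcommand{\oG}{\overline{G}}
\newcommand{\og}{\overline{g}}
\newcommand{\hY}{\widehat{Y}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ind}{\mathds{1}_{\Psi(\overline{G})}}

\title{A Symmetric Proof of the Equivalence of Task and Classifier Explainability for Graph Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predictions of Graph Neural Networks (GNNs) are often explained by a small subgraph of the input. Such a subgraph may be nearly sufficient for the true label, in which case it explains the task, or for the predicted label, in which case it explains the classifier. The main theorem of Zheng et al.\ (ICLR 2024) states that each property implies the other when the error probability is small. The original proof of the harder direction, from task to classifier, uses two auxiliary classifiers, the reverse Fano inequality, and a margin argument. This paper shows that none of these is needed: the short argument for the easier direction is symmetric in the two labels and proves both directions. The resulting bound holds for any number of classes, and an elementary estimate shows that it implies the original bound with its printed constants.
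\end{abstract}

\section{Introduction}
A common way to account for the decision of a Graph Neural Network (GNN) is to exhibit a small subgraph which carries the relevant information \citep{ying2019}. Benchmarks usually supply a motif that determines the \emph{true} label, while an explainer is meant to describe the \emph{predicted} label. Scoring one against the other is justified only if the two kinds of explanation agree.

\citet{zheng2024a} formalized both kinds using conditional mutual information, and related them in their Theorem 1. Its first part passes from an accurate explainable classifier to the task, by the chain rule and Fano's inequality. Its second part passes from an explainable binary task to every nearly optimal classifier, and has a much longer proof. That proof builds a classifier which sees only the explanation and bounds its error by the reverse Fano inequality. It then compares this classifier and the given one with the Bayes rule, using a margin set, Markov's inequality, and an excess-risk formula. Finally, it optimizes the margin and applies Fano's inequality again.

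We observe that the argument for the first part never uses which of the two labels is the true one. If $Z$ is the explanation of the input graph $\oG$, then
\[
I(U;\oG|Z)\le I(V;\oG|Z)+H(U|V)
\]
for any two labels $U$ and $V$, and Fano's inequality bounds $H(U|V)$ in terms of the symmetric quantity $P(U\neq V)$. This has the following consequences.
\begin{itemize}[leftmargin=*]
\item One inequality gives both directions of the equivalence, for any number of classes and without reference to the Bayes rule (Proposition \ref{prop:sym}).
\item The theorem of \citet{zheng2024a} follows with its printed constants, by a comparison of explicit real functions (Proposition \ref{prop:comp}). The printed constant in the second part is smaller than the one which the original argument yields, so this also closes a gap in that argument (Appendix \ref{app:ex}).
\end{itemize}

\section{Preliminaries}
We use the setting and definitions of \citet{zheng2024a}.

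\noindent\textbf{Tasks and Classifiers:}
A classification task is a joint distribution of an unlabeled graph $\oG$, possibly with node features, and a label $Y$ in a finite set $\cY$ with $|\cY|\geq 2$. A classifier $f$ assigns a distribution on $\cY$ to each graph, and its prediction $\hY$ is drawn from $f(\oG)$. It is $\epsilon$-accurate if $P(\hY\neq Y)\le\epsilon$. The Bayes error rate $\epsilon^*$ is the least error probability of any classifier.

\noindent\textbf{Entropy and Fano's Inequality:}
The original statement does not specify the base of $\log$. Everything below holds both in base $2$ and in base $e$, while $\ln$ always denotes the natural logarithm. For $p\in[0,1]$, let
\[
h_b(p)\triangleq-p\log p-(1-p)\log(1-p),\qquad F(p)\triangleq h_b(p)+p\log(|\cY|-1).
\]
The function $F$ increases on $[0,1-1/|\cY|]$ from $0$ to $\log|\cY|$, and strictly decreases afterwards. Fano's inequality \citep[Section 2.10]{cover2006} states that $H(U|V)\le F(P(U\neq V))$ for any two $\cY$-valued random variables $U$ and $V$.

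\subsection{Information Theoretic Notions of Explainability}
An explanation function $\Psi$ maps each graph $\og$ to a subgraph $\Psi(\og)\subseteq\og$, specified by its vertices and edges. For a $\cY$-valued random variable $U$, set
\begin{equation}\label{eq:def}
I(U;\oG|\ind)\triangleq\sum_{g}P(\Psi(\oG)=g)\,I(U;\oG\,|\,g\subseteq\oG),
\end{equation}
where the last factor is the mutual information under the law conditioned on the event $\{g\subseteq\oG\}$.

\begin{definition}[\textbf{Explainable Tasks and Classifiers}]
Suppose that the expected number of edges of $\Psi(\oG)$ is at most $s$. We call $\Psi$ an $(s,\kappa)$ explanation of the task if $I(Y;\oG|\ind)\le\kappa$, and an $(s,\zeta)$ explanation of a classifier if $I(\hY;\oG|\ind)\le\zeta$. A task or classifier which has such an explanation is called $(s,\kappa)$-explainable or $(s,\zeta)$-explainable, respectively.
\end{definition}

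\section{Equivalence of the Two Notions of Explainability}
\subsection{The Equivalence Theorem}
The theorem concerns explanation functions with the following property:
\[
\text{Condition 1:}\qquad \Psi(\og)\subseteq\og'\ \Rightarrow\ \Psi(\og')=\Psi(\og)\qquad\text{for all }\og,\og'.
\]
Its constants involve the function
\[
e_{RF}(z)\triangleq\big(1-(1-z)m\big)(m+1)\ln(m+1)-\big(z-(1-z)m\big)m\ln m,\qquad m=\Big\lfloor\frac1{1-z}\Big\rfloor,
\]
on $[0,1)$. This is the increasing piecewise linear function through the points $(1-\frac1m,\ln m)$, $m\geq1$. In particular, $e_{RF}(z)=z\ln4$ for $z\le\frac12$. For a binary task, $e_{max}=e_{max}(\epsilon^*,\kappa)$ is the largest $z$ with $e_{RF}(z)\le h_b(\epsilon^*)+\kappa$, so that
\begin{equation}\label{eq:emax}
e_{RF}(e_{max})=h_b(\epsilon^*)+\kappa.
\end{equation}

\begin{Theorem}[\textbf{Task and Classifier Explainability}; \citealp{zheng2024a}]\label{th:main}
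Fix a classification task, $s\in\mathbb N$, and $\zeta,\kappa,\epsilon\in[0,1]$.
\begin{enumerate}[leftmargin=*]
\item Suppose that a classifier has error probability $\epsilon$, or is $\epsilon$-accurate with $\epsilon\le1-1/|\cY|$. If it has an $(s,\zeta)$ explanation obeying Condition 1, then the task is $(s,\kappa')$-explainable with
\[
\kappa'=\zeta+h_b(\epsilon)+\epsilon\log(|\cY|-1).
\]
Moreover, $\kappa'\to0$ as $\zeta,\epsilon\to0$.
\item Suppose that the task is binary, has Bayes error rate $\epsilon^*$, and has an $(s,\kappa)$ explanation obeying Condition 1. If $0<\delta<9\epsilon^*-e_{max}$, then every $(\epsilon^*+\delta)$-accurate classifier is $(s,\eta)$-explainable with
\begin{equation}\label{eq:eta}
\eta\triangleq h_b(\tau)+\tau,\qquad \tau\triangleq\frac{(2\sqrt2\,\epsilon^*+\sqrt\xi)^2}{2},\qquad \xi\triangleq\delta+e_{max}-\epsilon^*.
\end{equation}
Moreover, $\eta\to0$ as $\delta,\epsilon^*,\kappa\to0$.
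\end{enumerate}
\end{Theorem}

Two conventions are implicit in the original statement. In Part 2 one needs $\tau\le1$ for $\eta$ to be defined. In Part 1 we have spelled out the range in which $\epsilon$ may be merely an upper bound on the error. Appendix \ref{app:ex} shows that the assertion is false for every larger upper bound, so nothing is lost.

\subsection{A Symmetric Bound}
Both parts are derived from the following inequality.

\begin{proposition}[\textbf{Exchanging the True and Predicted Labels}]\label{prop:sym}
Let $\Psi$ obey Condition 1. For every classifier, with error probability $p=P(\hY\neq Y)$,
\[
\big|I(Y;\oG|\ind)-I(\hY;\oG|\ind)\big|\le F(p).
\]
\end{proposition}

Thus an $(s,\kappa)$ explanation of the task which obeys Condition 1 is also an $(s,\kappa+F(p))$ explanation of the classifier, and the same holds with task and classifier interchanged. This is the entire probabilistic content of Theorem \ref{th:main}. It remains to check that the new bound, capped at the trivial value $\log2$, is no larger than $\eta$.

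\begin{proposition}[\textbf{Comparison of Constants}]\label{prop:comp}
Let $0\le\epsilon^*\le\frac12$, $\kappa\ge0$, and $0<\delta<9\epsilon^*-e_{max}$. Let $\tau\le1$ and $\eta$ be given by \eqref{eq:eta}. Then, for every probability $p\le\epsilon^*+\delta$,
\[
\min\{\log2,\ \kappa+h_b(p)\}\le\eta.
\]
\end{proposition}

Appendices \ref{app:sym} and \ref{app:comp} prove the two propositions, and Appendix \ref{app:main} deduces the theorem.

\section{Related Work}
\noindent\textbf{Task and Classifier Explainability.}
The definitions, Condition 1, and Theorem \ref{th:main} are due to \citet{zheng2024a}. The chain of inequalities in Appendix \ref{app:sym} is their proof of Part 1, and the identity which precedes it is stated there without proof. What we add is the use of that chain in the opposite direction, together with Proposition \ref{prop:comp}. Their proof of Part 2, the only earlier one that we know of, relies on the reverse Fano inequality \citep{tebbe1968} and the excess-risk formula of \citet[Theorem 2.2]{devroye1996}. The reverse Fano argument reappears in the study of perturbation invariance by \citet{zheng2024b}. \citet{chen2025} invoke Part 2 to compare a GNN with a retrained surrogate.

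\noindent\textbf{Continuity of Information Measures.}
Applying Fano's inequality in both directions to two variables which rarely differ is a standard way to prove continuity of entropy \citep{zhang2007,sason2013,winter2016}. Continuity bounds for conditional mutual information, including its quantum version, are given by \citet{shirokov2015}. Proposition \ref{prop:sym} is an instance of this standard technique, and we do not claim it as a new information inequality.

\section{Conclusion}
Under Condition 1, the quality of an explanation for a task and its quality for a classifier differ by at most the Fano term of the classifier's error probability. This gives both parts of the equivalence theorem, and extends the second part to any number of classes.

\appendix
\section{Proofs}
\subsection{Proof of Proposition \ref{prop:sym}}\label{app:sym}
\begin{proof}
Let $Z=\Psi(\oG)$. For $g$ in the range of $\Psi$, the events $\{g\subseteq\oG\}$ and $\{Z=g\}$ coincide, by Condition 1 and the inclusion $Z\subseteq\oG$. Hence \eqref{eq:def} equals $I(U;\oG|Z)$. Now let $(U,V)$ be either $(Y,\hY)$ or $(\hY,Y)$. Then
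\begin{align*}
I(U;\oG|Z)\le I(U,V;\oG|Z)&\stackrel{(a)}{=}I(V;\oG|Z)+I(U;\oG|V,Z)\\
&\stackrel{(b)}{\le}I(V;\oG|Z)+H(U|V)\stackrel{(c)}{\le}I(V;\oG|Z)+F(p),
\end{align*}
where (a) is the chain rule, (b) uses $I(U;\oG|V,Z)\le H(U|V,Z)\le H(U|V)$, and (c) is Fano's inequality.
\end{proof}

\subsection{Proof of Proposition \ref{prop:comp}}\label{app:comp}
\begin{proof}
Write $a=\epsilon^*$, $t=\xi/2$, and $c=\ln4$, so that $\tau=(2a+\sqrt t)^2$. By concavity, $h_b(a)\ge2a\log2\ge ca$, so \eqref{eq:emax} gives $e_{max}\ge a$. The range of $\delta$ therefore gives $0<t<4a$.

\noindent\textbf{Step 1: Large $\tau$.}
Let $\theta=\frac14$ in base $2$ and $\theta=\frac15$ in base $e$. In both cases $h_b'(\theta)\ge c$ and $h_b(\theta)+\theta>\log2$. (The two left-hand sides are $1.58\ldots$ and $1.06\ldots$ in base $2$, and $\ln 4$ and $0.700\ldots$ in base $e$.) The concave function $h_b(x)+x$ is thus at least $\log2$ on $[\theta,1]$, which settles the case $\tau\ge\theta$.

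\noindent\textbf{Step 2: The tangent at $\tau$.}
Let $\tau<\theta$. Then $2a+\sqrt t<\frac12$, so $a,t<\frac14$ and $e_{max}<2t+a<\frac12$. Thus \eqref{eq:emax} reads $e_{max}=(h_b(a)+\kappa)/c$. Put $y=\log(1/t)$. Since $t\le\tau<\theta$, the slope $h_b'(\tau)=\log\frac{1-\tau}{\tau}$ lies in $[c,y]$. Concavity of $h_b$ gives
\[
\kappa+h_b(p)\le h_b(\tau)+h_b'(\tau)D,\qquad D\triangleq a+\delta+\frac\kappa c-\tau=2t+2a-\frac{h_b(a)}c-\tau.
\]
It suffices to show $D\le t/y$, since then $h_b'(\tau)D\le t\le\tau$.

\noindent\textbf{Step 3: Bounding $D$.}
Expanding $\tau$ gives $D=t-4a\sqrt t-\varphi(a)$, where $\varphi(x)\triangleq h_b(x)/c-2x+4x^2$. For $0<x\le\frac14$, the inequality $\ln(1/z)\ge1-z$, taken at $z=8x$, $z=1-x$, and $z=e^2\sqrt t$ in turn, yields
\begin{align}
h_b'(x)&\ge\ln\tfrac{3}{4x}\ge\ln6+1-8x\ge c(2-8x),\label{eq:i}\\
h_b(x)&\ge x\big(\log\tfrac1x+1-x\big),\label{eq:ii}\\
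4\sqrt t&\ge0.54\,e^2\sqrt t\ge0.27(6-y).\label{eq:iii}
\end{align}
The last step of \eqref{eq:i} uses $6e>16$ and $c>1$. By \eqref{eq:i}, $\varphi$ is increasing on $(0,\frac14]$. Together with \eqref{eq:ii} and $\log(4/t)\ge y+c$, this gives
\[
\varphi(a)\ge\varphi\Big(\frac t4\Big)\ge\frac t4\Big(\frac{y+c+1-t/4}{c}-2+t\Big)\ge\frac t4\Big(\frac{y+1}c-1\Big).
\]
Using $4a>t$, then \eqref{eq:iii} and $1/c>0.72$, we conclude that
\[
D\le\frac t4\Big(5-4\sqrt t-\frac{y+1}c\Big)\le\frac t4\,(2.66-0.45y)\le\frac{t(6-y)}9\le\frac ty,
\]
where the final inequality is $(y-3)^2\ge0$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}\label{app:main}
\begin{proof}
In each part we keep the given explanation function $\Psi$, so the size bound $s$ is preserved. Let $p=P(\hY\neq Y)$.

Proof of 1): We have $F(p)\le F(\epsilon)$, so Proposition \ref{prop:sym} gives $I(Y;\oG|\ind)\le\zeta+F(\epsilon)=\kappa'$. This tends to $0$ with $\zeta$ and $\epsilon$.

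Proof of 2): Since $\hY$ is binary, $F=h_b$ and $I(\hY;\oG|\ind)\le\log2$. Propositions \ref{prop:sym} and \ref{prop:comp} give
\[
I(\hY;\oG|\ind)\le\min\{\log2,\ \kappa+h_b(p)\}\le\eta.
\]
As $\delta,\epsilon^*,\kappa\to0$, \eqref{eq:emax} shows that $e_{max}\to0$, and hence $\tau,\eta\to0$.
\end{proof}

\section{Examples and Analysis}\label{app:ex}
The following remarks are not used in the proof.

\noindent\textbf{The Printed Constant:}
The original proof obtains $\tau$ by minimizing $\frac{4\epsilon^*}{\gamma}+\frac{\xi}{2(1-\gamma)}$ over $\gamma\in(0,1)$. By the Cauchy--Schwarz inequality, this minimum is
\[
\tau'=\tfrac12\big(2\sqrt2\sqrt{\epsilon^*}+\sqrt\xi\big)^2>\tau,
\]
with $\sqrt{\epsilon^*}$ where the statement has $\epsilon^*$. Step 3 of Appendix \ref{app:comp} is needed only to reach the smaller, printed value. With $\tau'$ in place of $\tau$, the proof ends at Step 2, because $\tau'=(2\sqrt a+\sqrt t)^2\ge4a+3t$ and so $D\le2t+a-\tau'<0$.

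\noindent\textbf{Small Bayes Error:}
If $\epsilon^*\le4^{-9}$, then $h_b(\epsilon^*)\ge9\epsilon^*\ln4$. Hence $e_{max}\ge9\epsilon^*$, and the range of $\delta$ in Part 2 is empty. Proposition \ref{prop:sym} has no such restriction. For a binary task it gives the parameter $\kappa+h_b(\epsilon^*+\delta)$ whenever $\epsilon^*+\delta\le\frac12$, including when $\epsilon^*=0$.

\noindent\textbf{The Range of $\epsilon$ in Part 1:}
Let $m=|\cY|$ and $\epsilon>1-1/m$, so that $F(\epsilon)<\log m$. Take $\oG$ uniform on a strictly increasing chain of graphs $\og_1\subset\dots\subset\og_N$, where $m$ divides $N$, and give $\og_i$ the label $i\bmod m$. A constant classifier is $\epsilon$-accurate, and the empty subgraph is an $(s,0)$ explanation of it which obeys Condition 1.

For any $\Psi$, however, conditioning on $\Psi(\og_i)\subseteq\oG$ makes $\oG$ uniform on a final segment of the chain with at least $N-i+1$ elements. The conditional law of $Y$ is then within $m/(N-i+1)$ of uniform in total variation. Therefore
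\[
I(Y;\oG|\ind)=\frac1N\sum_{i=1}^NH\big(Y\,\big|\,\Psi(\og_i)\subseteq\oG\big)\to\log m\qquad\text{as }N\to\infty,
\]
uniformly in $\Psi$. For large $N$, the task is not $(s,F(\epsilon))$-explainable for any $s$.

\end{document}
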